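\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Selfish Response to an Epidemic:\\ A Short Stability Proof for One Class of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theodorakopoulos, Le Boudec and Baras introduced an epidemic model in which users turn their protection on or off as they learn the infection level. For a single class of users, following either a threshold best response or a smooth strictly monotone response, they determined the equilibria, their stability and their domains of attraction. They found that faster learning raises the endemic infection level, up to the threshold if there is one.

We give one short proof that covers both behaviors. It applies to all monotone response functions, jumps included, provided that they are Lipschitz at zero infection and that protection is then dropped with positive probability. A single energy function yields both stability and convergence, with no use of Poincar\'e--Bendixson theory, an invariance principle, or uniqueness of solutions. For several classes of such users we prove that the endemic level is non-decreasing in the learning rate, but we make no claim about stability.
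\end{abstract}

\section{Introduction}

When protection against an epidemic is costly, individuals tend to adopt it while the infection is widespread and to abandon it afterwards. Theodorakopoulos, Le Boudec and Baras \cite{tlb} (published as \cite{tlb-journal}) describe this feedback by a planar system, which is a differential inclusion if the users are strictly rational. Their main result has two parts. Above the epidemic threshold, every trajectory with some initial infection tends to a stable endemic equilibrium. Moreover, the infection level at that equilibrium grows with the rate at which the users are informed, until it reaches the level, if any, at which they all switch to protection.

The proof in \cite{tlb} is geometric. For strictly rational users, it first examines uniqueness of solutions on the discontinuity line. It obtains local stability from Jacobians and, on that line, from a second-order criterion of Filippov \cite{filippov}. It then applies the Poincar\'e--Bendixson theory of inclusions, and excludes closed trajectories in three lemmas that use an auxiliary monotone function, transversals and Green's theorem. Smooth responses receive a second proof, based on Jacobians, Dulac's criterion and the Poincar\'e--Bendixson theorem. We know of no later simplification.

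Related models have been treated with Lyapunov functions \cite{korobeinikov,survey}, including models with discontinuous treatment rates \cite{guo,yang}. The closest work to ours is by Kopfov\'a, N\'ab\v{e}lkov\'a, Rachinskii and Rouf \cite[Eq.~(32)]{kopfova}. For an SIR model with a continuous increasing vaccination rate $v(I)$ and endemic level $\bar I$, they add a multiple of $\int (v(I)-v(\bar I))\,dI/I$ to the logarithmic Lyapunov function of \cite{korobeinikov}. We use an integral term of the same kind. In their model, however, the inflow of susceptibles is constant, whereas here it depends on $I$ and can jump or vanish. We therefore pair the integral with a quadratic term in $S$, a choice that is also known from SIS models \cite[Eq.~(5)]{survey}. The sum is the classical energy of a damped oscillator \cite{khalil}.

The contribution of this paper is the observation that the model of \cite{tlb} is such an oscillator. The fraction of susceptibles relaxes towards a target that decreases with the infection level and increases with the learning rate. This locates the equilibrium and shows how it moves. It also gives an energy whose dissipation is controlled at every infection level. A jump in the response only puts a corner in the potential, so one calculation handles the smooth and the discontinuous responses, and the endemic and the infection-free equilibria. Apart from a standard existence theorem for solutions, we use only one-variable calculus.

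Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:cases} reads off the two single-class scenarios of \cite{tlb}, and Section~\ref{sec:classes} treats the equilibria of several classes.

\section{Model for the Epidemic and the Users}\label{sec:model}

\subsection{Epidemic Propagation}

Let $S$, $I$ and $1-S-I$ be the fractions of Susceptible, Infected and Protected users. The state $x=(S,I)$ lies in the triangle $D=\{S\ge0,\ I\ge0,\ S+I\le1\}$. With contact rate $\beta>0$, learning rate $\gamma>0$ and disinfection rate $\delta>0$, the system of \cite{tlb} is
\begin{subequations}\label{eq:system}
\begin{align}
\frac{d}{dt}S&=-\beta SI-\gamma Sp+\gamma(1-S-I)q,\\
\frac{d}{dt}I&=\beta SI-\delta I.
\end{align}
\end{subequations}
Here $p$ is the probability that a Susceptible user who learns $I$ becomes Protected, and $q$ is the probability of the opposite switch.

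\subsection{User Behavior}

These probabilities come from response functions $p_{SP},p_{PS}:[0,1]\to[0,1]$, on which we make two assumptions.
\begin{itemize}
\item[(A1)] $p_{SP}$ is non-decreasing and $p_{PS}$ is non-increasing.
\item[(A2)] $p_{PS}(0)>0$, and both functions are Lipschitz at $0$: each differs from its value at $0$ by $O(I)$.
\end{itemize}
At a jump the users may randomize arbitrarily. Accordingly, we call a pair $(p,q)$ \emph{admissible at $I$} if
\begin{equation}
p_{SP}(I^-)\le p\le p_{SP}(I^+),\qquad p_{PS}(I^+)\le q\le p_{PS}(I^-),
\end{equation}
where $I^\pm$ indicates a one-sided limit, and $0^-$ and $1^+$ are read as $0$ and $1$. Outside the countably many jump points, the only admissible pair is $(p_{SP}(I),p_{PS}(I))$.

A \emph{solution} is a locally absolutely continuous function $x:[0,\infty)\to D$ that satisfies \eqref{eq:system}, for almost every $t$, with some pair admissible at $I(t)$. A \emph{stationary point} is a constant solution. It is \emph{stable} if, for each of its neighborhoods, all solutions that start close enough to it stay in that neighborhood. It is \emph{asymptotically stable} if, in addition, all solutions that start close enough converge to it.

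\section{The Users Share a Monotone Response}\label{sec:main}

We set
\begin{equation}
\sigma=\frac{\delta}{\beta},\qquad S_0=\frac{p_{PS}(0)}{p_{SP}(0)+p_{PS}(0)},\qquad X_0=(S_0,0).
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\sigma\ge S_0$, then $X_0$ is the only stationary point. It is asymptotically stable, and every solution converges to it.
\item[(ii)] If $\sigma<S_0$, then there is exactly one other stationary point, $(\sigma,\bar I)$ with $\bar I>0$. It is asymptotically stable, and every solution with $I(0)>0$ converges to it. The point $X_0$ is unstable, and it attracts exactly the solutions with $I(0)=0$.
\item[(iii)] In case (ii), $\gamma'>\gamma$ implies $\bar I(\gamma')\ge\bar I(\gamma)$. The inequality is strict if both response functions are continuous at $\bar I(\gamma)$.
\end{itemize}
\end{theorem}

The proof starts by rewriting \eqref{eq:system} as
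\begin{equation}\label{eq:relax}
\frac{d}{dt}S=\lambda\,(h-S),\qquad \frac{d}{dt}I=\beta I\,(S-\sigma),
\end{equation}
where
\begin{equation}\label{eq:h}
\lambda=\beta I+\gamma(p+q),\qquad h=\frac{(1-I)\,q}{\beta I/\gamma+p+q}.
\end{equation}
Thus $S$ moves at rate $\lambda$ towards the target $h$. At a jump point, $\lambda$ and $h$ depend on the admissible pair. We write $\lambda(r)$ and $h(r)$ for their values at level $I=r$ with the particular pair $(p_{SP}(r),p_{PS}(r))$.

By (A2), there is an $r_0>0$ with $p_{PS}(r_0)>0$. Considering $I\ge r_0$ and $I<r_0$ in turn, we always have
\begin{equation}
\lambda\ge\lambda_0:=\min\{\beta r_0,\ \gamma p_{PS}(r_0)\}>0.
\end{equation}

\subsection{Existence of Solutions}

Let $F$ be an upper semi-continuous map with nonempty compact convex values on a compact convex set $D$. The viability theorem \cite[Ch.~4, \S2]{aubin} says that, if each $F(x)$ meets the tangent cone of $D$ at $x$, then from every point of $D$ there starts a solution of $\frac{d}{dt}x\in F(x)$ that stays in $D$ for all $t\ge0$.

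The right-hand side of \eqref{eq:system} is bounded, has a closed graph, and has points or segments as values. Also, $\frac{d}{dt}S\ge0$ on $S=0$, $\frac{d}{dt}I=0$ on $I=0$, and $\frac{d}{dt}(S+I)\le0$ on $S+I=1$. So solutions exist. Everything below applies to each of them, whether or not it is unique.

Along a solution, $S$ is Lipschitz and $I(t)=I(0)\exp\bigl(\beta\int_0^t(S-\sigma)\bigr)$. Hence $I$ is continuously differentiable, and it is either always positive or always zero.

\subsection{Stationary Points}

Put $\bar S=\min\{\sigma,S_0\}>0$.

\begin{lemma}\label{lem:cross}
There is a level $\bar I\in[0,1)$ at which $h=\bar S$ for some admissible pair, and such that, for all admissible pairs,
\begin{equation}\label{eq:sign}
h>\bar S\ \text{ if } I<\bar I,\qquad h<\bar S\ \text{ if } I>\bar I.
\end{equation}
Moreover, $h$ is non-increasing from one level to any higher one, and $\bar I>0$ if and only if $\sigma<S_0$.
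\end{lemma}
\begin{IEEEproof}
At a higher level, $p$ is no smaller and $q$ is no larger. By \eqref{eq:h}, the value of $h$ is then no larger, and it is strictly smaller unless it was already zero. So \eqref{eq:sign} holds for any level $\bar I$ at which $h$ takes the value $\bar S$.

If $\sigma\ge S_0$, take $\bar I=0$, since $h(0)=S_0$. If $\sigma<S_0$, take $\bar I=\sup\{r:h(r)\ge\sigma\}$. This lies in $(0,1)$, because $h(r)\to S_0$ as $r\to0$ and $h(r)\le1-r$. At $\bar I$, the left limits of the response functions give $h\ge\sigma$ and the right limits give $h\le\sigma$. Some pair on the segment between them gives $h=\sigma$.
\end{IEEEproof}

By \eqref{eq:relax}, a point is stationary exactly when $S=h$ for some admissible pair and $I(S-\sigma)=0$. For $I=0$ this gives $X_0$. For $I>0$ it requires $h=\sigma$, which by Lemma~\ref{lem:cross} is possible exactly when $\sigma<S_0$ and $I=\bar I$. The stationary points are therefore $X_0$ and
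\begin{equation}
\bar X=(\bar S,\bar I),
\end{equation}
and they coincide in case (i). The point $\bar X$ is in $D$ because $h\le1-I$.

\subsection{Stability}\label{subsec:stability}

Define the energy
\begin{equation}\label{eq:energy}
V(S,I)=\frac12(S-\bar S)^2+U(I),\qquad
U(I)=\int_{\bar I}^{I}\frac{\lambda(r)\,\bigl(\bar S-h(r)\bigr)}{\beta r}\,dr.
\end{equation}
The motivation is that, in case (ii), $y=\beta^{-1}\ln I$ satisfies $\dot y=S-\bar S$ and, away from the jumps, $\ddot y+\lambda\dot y+dU/dy=0$. This is a particle with friction $\lambda$ in the potential $U$.

The integrand in \eqref{eq:energy} is bounded on compact subsets of $(0,1]$, so $U$ is locally Lipschitz there. If $\bar I=0$, then $\bar S-h(r)=h(0)-h(r)=O(r)$ by (A2), so $U$ is well defined and Lipschitz on all of $[0,1]$. By \eqref{eq:sign}, $U$ is strictly decreasing to the left of $\bar I$ and strictly increasing to the right. Thus $V$ is continuous on its domain, zero at $\bar X$, and positive elsewhere.

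\begin{lemma}\label{lem:energy}
Suppose that $I(0)>0$ or $\bar I=0$. Then $V(x(t))$ is locally Lipschitz in $t$, and almost everywhere
\begin{equation}\label{eq:dissipation}
\frac{d}{dt}V\le-\lambda_0\,(S-\bar S)^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The Lipschitz property follows from those of $U$, $S$ and $I$. We claim that, for all but countably many $t$ and for every admissible pair,
\begin{equation}\label{eq:chain}
\frac{d}{dt}U(I)=\lambda\,(\bar S-h)(S-\sigma).
\end{equation}
If $I\equiv0$, then $\bar I=0$ and $h=\bar S$, so both sides vanish. Now let $I>0$. If $I(t)$ is not a jump point, \eqref{eq:chain} is the chain rule. If $S(t)=\sigma$, then $\frac{d}{dt}I=0$, and both sides vanish because $U$ is locally Lipschitz. At any remaining time, $I$ passes through a jump point with nonzero derivative. For each jump point such times are isolated, so there are countably many in all. This proves the claim.

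Adding $(S-\bar S)\,\lambda\,(h-S)$ to \eqref{eq:chain}, we obtain almost everywhere
\begin{equation}
\frac{d}{dt}V=-\lambda\,(S-\bar S)^2-\lambda\,(\bar S-h)(\sigma-\bar S).
\end{equation}
The product $(\bar S-h)(\sigma-\bar S)$ is zero if $\bar S=\sigma$. Otherwise $h\le S_0=\bar S<\sigma$, and it is non-negative.
\end{IEEEproof}

For small $\epsilon>0$, the function $V$ has a positive minimum $m$ on $\{x\in D:|x-\bar X|=\epsilon\}$. A solution that starts close enough to $\bar X$ has $V<m$ initially, hence forever, and so it never reaches this set. Therefore $\bar X$ is stable.

\subsection{Domains of Attraction}\label{subsec:attraction}

Take any solution covered by Lemma~\ref{lem:energy}. We show in three steps that it converges to $\bar X$.

\emph{First, $S\to\bar S$.} Since $V(x(t))$ is non-increasing and bounded below, it converges, and \eqref{eq:dissipation} gives $\int_0^\infty(S-\bar S)^2dt<\infty$. As $\frac{d}{dt}S$ is bounded, the function $(S-\bar S)^3$ has an integrable derivative, and so it has a limit. The integral being finite, that limit is zero. (This substitute for Barb\u{a}lat's lemma is from \cite{tao}.)

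\emph{Second, $I$ has a limit.} By the first step, $U(I(t))=V-\frac12(S-\bar S)^2$ tends to some number $u$. Any level $r$ strictly between $\liminf I$ and $\limsup I$ is visited at arbitrarily late times, so $U(r)=u$. But $U$ is constant on no interval. Hence $I(t)$ tends to some $I_\infty\in[0,1]$.

\emph{Third, $I_\infty=\bar I$.} Suppose that $I_\infty<r<\bar I$ for some $r$. By Lemma~\ref{lem:cross}, $h\ge h(r)>\bar S$ at all late times. Since $S\to\bar S$, at almost all late times we have
\begin{equation}
\frac{d}{dt}S=\lambda\,(h-S)\ge\frac{\lambda_0}{2}\bigl(h(r)-\bar S\bigr)>0,
\end{equation}
which contradicts $S\le1$. In the same way, $\bar I<r<I_\infty$ gives $h\le h(r)<\bar S$ and contradicts $S\ge0$.

Together with stability, this proves (i) and the statements about $\bar X$ in (ii). On the axis $I=0$ we have $\frac{d}{dt}S=\lambda(0)(S_0-S)$, so the solutions there converge to $X_0$. In case (ii), there are solutions that start arbitrarily near $X_0$ with $I(0)>0$. They converge to $\bar X\ne X_0$, so $X_0$ is unstable. This completes (ii).

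\subsection{Conclusion}\label{subsec:gamma}

It remains to prove (iii). Note that $\sigma$ and $S_0$ do not depend on $\gamma$. At the level $\bar I(\gamma)>0$, fix an admissible pair with $h=\sigma$, and replace $\gamma$ by $\gamma'>\gamma$. The denominator in \eqref{eq:h} strictly decreases, so now $h>\sigma$. By \eqref{eq:sign} for $\gamma'$, this forces $\bar I(\gamma)\le\bar I(\gamma')$.

If the response functions are continuous at $\bar I(\gamma)$, then this pair is the only admissible one. No pair at that level gives $h=\sigma$ for $\gamma'$, so $\bar I(\gamma')\ne\bar I(\gamma)$. The proof of Theorem~\ref{thm:main} is complete.

\section{The Users are Strictly Rational or Respond Smoothly}\label{sec:cases}

\subsection{Strictly Rational Users}

Let $I^*\in(0,1)$ be the ratio of the cost of protection to the cost of infection. The best response is $p_{SP}(I)=1\{I>I^*\}$ and $p_{PS}(I)=1\{I<I^*\}$. Every pair in $[0,1]^2$ is admissible at $I^*$, so \eqref{eq:system} is exactly the differential inclusion of \cite[Sec.~III]{tlb}. Assumptions (A1) and (A2) hold, and $S_0=1$.

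If $\delta\ge\beta$, then $(1,0)$ is asymptotically stable and attracts every solution. This includes $\delta=\beta$, where linearization is inconclusive.

If $\delta<\beta$, we use that $h=(1-I)/(1+\beta I/\gamma)$ below $I^*$ and $h=0$ above it. Then \eqref{eq:sign} gives
\begin{equation}
\bar I=\min\left\{\frac{1-\delta/\beta}{1+\delta/\gamma},\ I^*\right\}.
\end{equation}
The two entries correspond to the points called $X_1$ and $X_2$ in \cite{tlb}. In either case, $(\delta/\beta,\bar I)$ is asymptotically stable and attracts all solutions except those on the axis $I=0$. The level $\bar I$ increases strictly with $\gamma$ as long as it is below $I^*$, and it stays at $I^*$ if it gets there.

\subsection{Smoothly Responding Users}

In \cite[Sec.~IV]{tlb} the response functions are continuously differentiable, with $p_{SP}'>0$ and $p_{PS}'<0$. Then $p_{PS}(0)>p_{PS}(1)\ge0$, so (A1) and (A2) hold. Theorem~\ref{thm:main} gives the equilibria, their stability and their domains of attraction, and it shows that the endemic level is strictly increasing in $\gamma$.

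In both scenarios, the Jacobian at $X_0$ is triangular with diagonal entries $-\lambda(0)$ and $\beta(S_0-\sigma)$. So $X_0$ is a saddle in case (ii), as stated in \cite{tlb}.

\emph{Remark:} Theorem~\ref{thm:main} remains true if ``Lipschitz at $0$'' in (A2) is weakened to ``continuous at $0$''. The stronger condition served only to make $U$ finite when $\bar I=0$. If that integral diverges, take $1$ as its lower limit instead. Then $U$ is strictly increasing on $(0,1]$ with $U(0^+)=-\infty$, and the proof of Lemma~\ref{lem:energy} is unchanged for $I(0)>0$. Hence $U(I(t))\le U(I(0))+\frac12$, so $\sup_tI(t)\to0$ as $I(0)\to0$. Also $I(t)\to0$: this is clear if $V(x(t))\to-\infty$, and otherwise Section~\ref{subsec:attraction} applies. Finally, if $|h-S_0|\le\eta$ from time $t_0$ on, then \eqref{eq:relax} gives
\begin{equation}
|S(t)-S_0|\le\eta+e^{-\lambda_0(t-t_0)}|S(t_0)-S_0|.
\end{equation}
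Since $h\to S_0$ as $I\to0$, both stability and convergence pass from $I$ to $S$.

\section{The Users Belong to Several Classes}\label{sec:classes}

In \cite{tlb}, the effect of $\gamma$ on two classes of users is examined by simulation. The argument of Lemma~\ref{lem:cross} settles it at equilibrium, for any finite number of classes.

Let class $c$ make up a fraction $a_c>0$ of the users, with $\sum_ca_c=1$, and let it have its own response functions. Its state satisfies $S^c,I^c\ge0$ and $S^c+I^c\le a_c$. With $I=\sum_cI^c$, and with $(p^c,q^c)$ admissible at $I$ for class $c$, the system is
\begin{subequations}\label{eq:classes}
\begin{align}
\frac{d}{dt}S^c&=-\beta S^cI-\gamma S^cp^c+\gamma(a_c-S^c-I^c)q^c,\\
\frac{d}{dt}I^c&=\beta S^cI-\delta I^c.
\end{align}
\end{subequations}
In this section, $S_0=\sum_ca_c\,p^c_{PS}(0)/\bigl(p^c_{SP}(0)+p^c_{PS}(0)\bigr)$.

\begin{theorem}
Assume (A1) and (A2) for every class. Then \eqref{eq:classes} has a stationary point with $I>0$ if and only if $\sigma<S_0$. All such points have the same total infection level $\bar I$. If $\gamma'>\gamma$, then $\bar I(\gamma')\ge\bar I(\gamma)$, and the inequality is strict if all response functions are continuous at $\bar I(\gamma)$.
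\end{theorem}
\begin{IEEEproof}
For $I>0$, the right-hand sides of \eqref{eq:classes} vanish exactly when $I^c=S^cI/\sigma$ and
\begin{equation}
S^c=h^c:=\frac{a_c\,q^c}{\beta I/\gamma+p^c+(1+I/\sigma)\,q^c}.
\end{equation}
These values lie in the state space, because $(1+I/\sigma)h^c\le a_c$. They satisfy $\sum_cI^c=I$ if and only if $H:=\sum_ch^c$ equals $\sigma$.

At a higher level, $H$ is no larger, and it is strictly smaller unless it was already zero. It equals $S_0$ at $I=0$ and tends to $S_0$ as $I\to0$. Near $I=1$ we have $H\le\sigma/(\sigma+I)<\sigma$. For $I>0$, it is continuous in $I$ and the pairs, and it is strictly increasing in $\gamma$ wherever it is positive. These are the only properties of $h$ used in Lemma~\ref{lem:cross} and in Section~\ref{subsec:gamma}, so both arguments apply to $H$.
\end{IEEEproof}

\section{Conclusions}

For one class of users, the main result of \cite{tlb} follows from two facts. The target $h$ decreases with the infection level and increases with the learning rate, which determines the equilibrium and its dependence on $\gamma$. The energy \eqref{eq:energy} dissipates at a rate of at least $\lambda_0(S-\bar S)^2$, which gives stability and the domains of attraction. Both facts hold for every response that satisfies (A1) and (A2), and the absence of closed trajectories is a consequence.

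For several classes, we have extended only the first fact. Stability and convergence in that setting are proved neither in \cite{tlb} nor here.

\end{document}
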